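\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ones}{\mathtt{ones}}
\newcommand{\free}{\mathtt{free}}
\newcommand{\walk}{\mathtt{walk}}
\newcommand{\cnt}{\mathtt{cnt}}
\newcommand{\lev}{\mathtt{lev}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Feature Usefulness and SHAP-Scores in Boolean Decision Trees:\\ A Gap with Exponent $3/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usefulness score of a feature is the fraction of inputs for which the feature is necessary. Capdevielle and Cifuentes introduced it, and found experimentally that on decision trees it ranks features much as the mean absolute SHAP-score does. We determine how far this observation can be turned into a guarantee when both scores use the uniform distribution. For Boolean decision trees with $s$ nodes and binary features, the largest possible ratio of the usefulness score to the mean absolute SHAP-score is $s^{3/8}$, up to polylogarithmic factors. The lower bound is an explicit tree built from two one-hot encoded attributes. We also show that a polynomial gap requires a very small usefulness score. For arbitrary categorical features, a feature with $q$ values and usefulness at least $u$ has ratio $O(q\log(qs/u))$, and this is tight when $q\le s$ and $u\ge 2^{-s^{1/4}}$.
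\end{abstract}

\section{Introduction}

A common way to summarize a classifier is to rank its features by importance. In practice this is often done by averaging the absolute values of the SHAP-scores \cite{LL} over many inputs. Logic-based explainability gives a different starting point: a feature is \emph{necessary} for a prediction if it belongs to every sufficient reason for it. Capdevielle and Cifuentes \cite{CC} showed that this holds exactly when the prediction can be changed by modifying that feature alone. They proposed to score a feature by the number of inputs for which it is necessary, and called this its \emph{usefulness} score.

On individual predictions, SHAP-scores and the logical notions can disagree \cite{HM}. The experiments in \cite{CC} suggest that the situation is better for global scores, since the two rankings were close on decision trees trained on three datasets. No guarantee of this kind is proved there, and we ask for the best possible one.

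Let $U$ be the usefulness score, normalized to $[0,1]$, and let $G$ be the mean absolute SHAP-score. The score $U$ gives all inputs the same weight, so we compute $G$ under the uniform distribution too. (The experiments in \cite{CC} use the training data for SHAP. No lower bound on $G$ holds for arbitrary data, because a useful feature may be constant on them.) It is easy to see that $G\le U/2$ for Boolean models. The question is how large $U/G$ can be. A bound $U/G\le\rho$ for a feature $x$ guarantees that SHAP ranks $x$ above every feature that is more than $\rho/2$ times less useful.

\paragraph{Our contributions} We consider Boolean decision trees with at most $s$ nodes and a feature $x$ with $q$ values.
\begin{itemize}
\item We construct trees with $U/G=\Omega(qs^{3/8}/\log s)$ in which all features other than $x$ are binary (Theorem~\ref{thm:lower}). For $q=2$ all the features of these trees are equally useful, yet SHAP puts $x$ last by a polynomial factor.
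\item For arbitrary categorical features we prove $U/G=O(q\log(qs/u))$ whenever $U\ge u$, with small explicit constants. This is tight for $q\le s$ and $u\ge2^{-s^{1/4}}$ (Theorem~\ref{thm:log}).
\item We prove $U/G\le qs^{3/8}(\log s)^{O(1)}$ whenever all features other than $x$ are binary (Theorem~\ref{thm:upper}). Thus the exponent of our construction is optimal. This is the main technical result.
\end{itemize}

\paragraph{Related work} The normalized usefulness score is the influence of a variable in the sense of \cite{BKKKL}. The closest earlier result we know is by Bhattacharjee, Frohnapfel and von Luxburg \cite{BFL}. They show that, for $n$ independent features, a $[0,1]$-valued model with $G\le\varepsilon$ is within squared $L_2$ distance $n^2\varepsilon$ of a function that ignores the feature. For binary features and depth $d$, a standard Fourier argument gives $U/G=O(d)$. Both $n$ and $d$ may be linear in $s$. The recent paper \cite{Spectral} uses Fourier analysis to bound the local SHAP-scores of irrelevant features in terms of depth, and \cite{Sobol} compares a variance-based Shapley value with Sobol' indices.

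Analytically, we bound how much averaged noise can shrink the $L_1$ norm of a difference of two trees. Related inequalities are known for functions with small support under a fixed noise rate \cite{LZ,DST}, and for functions of low degree \cite{EI}. Our functions may have exponentially large support and degree linear in $s$. We borrow three standard tools: the integral formula for Shapley values \cite{Owen}, truncation of decision trees \cite{OD}, and decoupling by a random subset \cite{PG}.

\paragraph{Organization} Section~\ref{sec:defs} defines the scores. Section~\ref{sec:aux} expresses SHAP through a noise operator and then studies differences of two trees. Section~\ref{sec:main} proves the three theorems, of which the first two only need Section~\ref{sec:operator}. Section~\ref{sec:concl} lists what remains open.

\section{Definitions}\label{sec:defs}

Let $X$ be a finite set of categorical features. An \emph{entity} $e$ assigns to each $i\in X$ a value $e_i$ in a finite domain $\mathcal D_i$. A \emph{Boolean model} $M$ maps entities to $\{0,1\}$. We write $e_{x=b}$ for the entity $e$ with the value of $x$ replaced by $b$. Each internal node of a \emph{decision tree} has two children and tests whether one feature lies in a given subset of its domain. The \emph{size} of a tree is its number of nodes. Unless stated otherwise, probabilities are uniform. For functions of entities we put $\|f\|_1=\E|f|$ and $\langle f,g\rangle=\E[fg]$. The symbol $\log$ denotes the base-2 logarithm.

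\begin{definition}[Usefulness score \cite{CC}]
$U(M,x)=\Pr_e[M(e_{x=b})\ne M(e)\text{ for some }b\in\mathcal D_x]$. The feature $x$ is \emph{useful} if $U(M,x)>0$.
\end{definition}

\begin{definition}[Mean absolute SHAP-score]
Let $v_e(S)$ be the average of $M$ over the entities that agree with $e$ on $S\subseteq X$. Then
\[
G(M,x)=\E_e\Big|\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(|X|-|S|-1)!}{|X|!}\big(v_e(S\cup\{x\})-v_e(S)\big)\Big|.
\]
\end{definition}

We write $U$ and $G$ when $M$ and $x$ are clear, and we assume $\mathcal D_x=\{0,\dots,q-1\}$ with $q\ge2$.

\begin{example}
If $M$ is the parity of $d$ binary features, each of them has $U=1$ and $G=1/(2d)$. The smallest tree for $M$ has $2^d$ leaves, so this gap is only logarithmic in the size.
\end{example}

The following operators act on functions of the features other than $x$. Let $E_i$ average over the feature $i$, and let
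\[
L=\sum_{i\ne x}(I-E_i),\qquad P_t=\exp(-tL),\qquad K=(I+L)^{-1}.
\]
The operator $P_t$ resamples each feature independently with probability $1-\exp(-t)$. For $D>0$ we have $(D+L)^{-1}=\int_0^\infty\exp(-Dt)P_t\,dt$, so this operator preserves nonnegativity and has $L_1$ norm at most $1/D$. All these operators are self-adjoint.

When the features are binary, $z^i$ denotes $z$ with feature $i$ flipped. In that case $Lf(z)=\frac12\sum_i(f(z)-f(z^i))$, and $P_t$ flips each feature with probability $(1-\exp(-t))/2$. If $|f|\le c$ and $f$ can be computed with $d$ adaptive queries to the features, then $|Lf|\le cd$.

\section{Auxiliary results}\label{sec:aux}

\subsection{The SHAP-score as an operator}\label{sec:operator}

\begin{lemma}\label{lem:shap}
Let $M_b$ be the restriction of a Boolean model $M$ to $x=b$, and let $\overline M=\E_bM_b$. Then $G=\E_b\|K(M_b-\overline M)\|_1$. Moreover, for independent uniform values $b,c$,
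\[
G\le U/2,\qquad \E_{b,c}\|M_b-M_c\|_1\ge U/q,\qquad \E_{b,c}\|K(M_b-M_c)\|_1\le2G.
\]
\end{lemma}

\begin{proof}
The coefficient of $S$ in the definition of $G$ equals $\int_0^1\rho^{|S|}(1-\rho)^{|X|-|S|-1}d\rho$. Hence, for $e_x=b$, the sum in that definition is the value at $e$ of
\[
\int_0^1\prod_{i\ne x}\big(\rho I+(1-\rho)E_i\big)(M_b-\overline M)\,d\rho.
\]
Substituting $\rho=\exp(-t)$ gives the formula. It follows that $G\le\E[2\overline M(1-\overline M)]\le U/2$. Wherever the values $M_b$ are not all equal, a fraction at least $2(q-1)/q^2\ge1/q$ of the pairs $(b,c)$ disagree. The last bound is the triangle inequality.
\end{proof}

\begin{lemma}[From signed functions to Boolean trees]\label{lem:realize}
Let $h\ne0$ be computed by a tree of size $s$ with labels in $\{-1,0,1\}$. There is a Boolean tree of size at most $3s$, with a new feature $x$ with $q$ values, such that $U=\|h\|_1$ and $G\le\frac2q\|Kh\|_1$.
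\end{lemma}

\begin{proof}
At leaves labeled $1$ accept if $x=0$, at leaves labeled $-1$ accept if $x\ne0$, and reject in all other cases. Then $M_0-M_b=h$ for all $b\ne0$. Thus $U=\|h\|_1$, and Lemma~\ref{lem:shap} gives $G=2(q-1)q^{-2}\|Kh\|_1$.
\end{proof}

For even $m$, define $h_m$ on $\{0,1\}^m$ by $h_m(y)=(-1)^i$ if $y$ is the $i$-th unit vector, and $h_m(y)=0$ otherwise. Then $\|h_m\|_1=m2^{-m}$. The tree that looks for the first one and then checks the remaining features has size $O(m^2)$ and only $m$ nonzero leaves.

\begin{lemma}[One-hot attributes under noise]\label{lem:onehot}
For $t>0$ we have $\|P_th_m\|_1\le\min\{1,\sqrt{2/(mt)}\}\,\|h_m\|_1$.
\end{lemma}

\begin{proof}
Let $\delta=(1-\exp(-t))/2$ and $\beta(y)=\delta^{|y|}(1-\delta)^{m-|y|}$. Since the signs sum to zero,
\[
P_th_m(y)=\beta(y)\sum_i(-1)^i\Big(y_i\frac{1-\delta}{\delta}+(1-y_i)\frac{\delta}{1-\delta}\Big)=\beta(y)\frac{1-2\delta}{\delta(1-\delta)}\sum_i(-1)^iy_i.
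\]
Under the distribution $\beta$, the last sum has mean zero and variance $m\delta(1-\delta)$. Therefore
\[
\frac{\|P_th_m\|_1}{\|h_m\|_1}\le\frac{1-2\delta}{\sqrt{m\delta(1-\delta)}}=\frac{2}{\sqrt{m(\exp(2t)-1)}}\le\sqrt{\frac2{mt}}.
\]
The ratio is also at most $1$, because $P_t$ is a contraction.
\end{proof}

\subsection{The difference of two trees}\label{sec:two}

Throughout this subsection $g=T_1-T_0\ne0$, where $T_0,T_1$ are Boolean trees over binary features with at most $s$ nodes in total. We discard untested features and tests that are repeated on a path. Increasing $s$ by a constant factor, we assume that $s=\theta^4$ with $\theta$ a power of $4$. Let $r=C\log s$ for a large integer constant $C$, and let $s$ be sufficiently large. The notation $\Ot$ hides a fixed power of $\log s$.

Our goal is a test function that correlates with $g$ and stays small when $L$ is applied. We first localize to regions in which an entity is described by a short list of ones. We then show that, for some $D$, the list can be recovered by guessing one of $\Ot(\theta^3/D)$ features and making $\Ot(D)$ queries. The test is a centered sum over all guesses. Its cost turns out to be the square root of the product of these two quantities, that is, $\Ot(\theta^{3/2})=\Ot(s^{3/8})$.

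\paragraph{Localization} A \emph{cell} is a nonempty intersection of a leaf of $T_0$ and a leaf of $T_1$ with different labels. There are at most $s^2$ cells, and they are subcubes that partition the support of $g$. Let $\mu$ be the uniform distribution on this support, and let $\kappa$ be the least number of features fixed by a cell. A cell is \emph{large} if it fixes at most $\kappa+20\log s$ features. The other cells have total $\mu$-measure at most $s^{-18}$.

Encode a cell $\alpha$ by a vector $\hat\alpha$ whose entries are $-1$, $1$ or $0$ for the features that are fixed to $0$, fixed to $1$ or not fixed. Two large cells are \emph{near} if their vectors differ in at most $r$ positions. For an entity $z$ let $\hat z_i=2z_i-1$, and for a large cell $\alpha$ define
\[
\chi_\alpha(z)=\frac{\exp(\hat\alpha\cdot\hat z)}{\sum_{\beta\text{ large}}\exp(\hat\beta\cdot\hat z)}.
\]
Note that $\sum_\alpha\chi_\alpha=1$ and $\chi_\alpha(z^i)\le\exp(4)\chi_\alpha(z)$.

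\begin{lemma}\label{lem:local}
Let $e$ be uniform in a large cell $\gamma$, and obtain $z$ by flipping each feature independently with probability $\delta\in[0,1/4]$. With probability at least $1-s^{-20}$,
\[
\sum_{\alpha\text{ not near }\gamma}\chi_\alpha(z)\le s^{-20}\qquad\text{and}\qquad\sum_i\sum_\alpha|\chi_\alpha(z)-\chi_\alpha(z^i)|=O(r).
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be large and not near $\gamma$, and put $a=\hat\gamma-\hat\alpha$. Then $|a|^2>r$ and
\[
a\cdot\hat\gamma=(|a|^2+|\hat\gamma|^2-|\hat\alpha|^2)/2\ge|a|^2/4.
\]
The coordinates of $\hat z$ are independent and $\E\hat z=(1-2\delta)\hat\gamma$. By Hoeffding's inequality, $a\cdot\hat z\ge|a|^2/16$ except with probability $\exp(-r/512)$, and in that event $\chi_\alpha(z)\le\exp(-r/16)$. A union bound gives the first inequality.

Let $\varepsilon_i$ be the sum of $\chi_\alpha(z)$ over the cells with $\hat\alpha_i\ne\hat\gamma_i$. The weights $\chi_\alpha(z)$ are proportional to $\exp((\hat\alpha-\hat\gamma)\cdot\hat z)$. Flipping $i$ changes this expression only for those cells, and only by a bounded factor. Thus $\sum_\alpha|\chi_\alpha(z)-\chi_\alpha(z^i)|=O(\varepsilon_i)$. By the first inequality, $\sum_i\varepsilon_i\le r+1$.
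\end{proof}

For $e$ in the support of $g$, let $\nu(e)$ be the number of features $i$ such that $e^i$ lies in a cell different from that of $e$.

\begin{lemma}\label{lem:neighbors}
$\E_\mu\nu\le4\log s$.
\end{lemma}

\begin{proof}
Attach a copy of $T_1$ to each leaf of $T_0$. In the resulting tree, two adjacent entities from different cells separate at a node that tests the feature on which they differ. Charge the pair to the entity that enters the child with fewer leaves, breaking ties arbitrarily. There are at most $s^2$ leaves, so each entity is charged at most $2\log s$ times.
\end{proof}

\paragraph{Anchors} Fix a large cell $\alpha$. Let $Y$ be the set of features it fixes, let $m=|Y|$, and let $W$ be the set of remaining features. Rename values so that $\alpha$ fixes all of $Y$ to $0$. We write an entity as $e=(A,w)$, where $A=A(e)$ is its set of ones in $Y$ and $w$ is its restriction to $W$. We use $e+j$ and $e-j$ for setting $j\in Y$ to $1$ and to $0$, and similarly for sets.

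An entity is \emph{local} if it lies in a large cell near $\alpha$, in which case $|A|\le r$. We call $w$ \emph{regular} if every leaf compatible with $w$ has at most $2r$ tests of $W$ on its path. A cell near $\alpha$ fixes at most $r$ features of $W$. By a union bound over the leaves, the local entities with irregular $w$ have $\mu$-measure at most $s2^{-r}$.

For the next two lemmas assume $m>\theta^{3/2}$. Given a node $v$ of either tree, let $\ones(v)$ be the features of $Y$ answered $1$ on the path to $v$, let $\free(v)$ be the features of $Y$ not tested on that path, and let $V(v)=\ones(v)\cup\free(v)$.

\begin{definition}[Anchors and exits]
A node $v$ is an \emph{anchor} if it is the first node of its path with $|\free(v)|=20r\theta$, it satisfies $|\ones(v)|\le2r$, and its subtree has at least $\theta$ nodes. A feature $j\in Y$ is an \emph{exit} of a path if the path answers $0$ to $j$ at a node whose other subtree contains an anchor.
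\end{definition}

Anchors have disjoint subtrees, so there are at most $\theta^3$ of them. Given $Q\subseteq Y$, let $\V_k$ be the set of anchors $v$ with $|\ones(v)\cap Q|\ge k$. A local entity $(A,w)$ is \emph{good} if $w$ is regular and $(B,w)$ reaches an anchor for some $B$ with $A\subseteq B\subseteq A\cup Q$. The extra ones from $Q$ are allowed because both paths of $(A,w)$ itself might leave much of $Y$ untested.

\begin{lemma}\label{lem:cover}
There is a set $Q\subseteq Y$ such that:
\begin{enumerate}
\item the local entities that are not good have $\mu$-measure at most $s^{-20}$;
\item $|\V_1|=\Ot(\theta^2)$ and $|\V_2|=\Ot(\theta)$;
\item every root-to-leaf path has $O(\theta^2)$ exits, of which $O(\theta)$ are in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each feature of $Y$ in $Q$ independently with probability $1/\theta$. Then $\E|\V_k|\le\theta^3(2r/\theta)^k$.

Suppose that a path has $k$ exits. The root of the side subtree at the $l$-th exit has at least $20r\theta+k-l$ free features. That subtree contains an anchor, so it has at least $k-l+1$ nodes. These subtrees are disjoint, and hence $k\le\sqrt{2s}<2\theta^2$. By Chernoff's bound and a union bound over the paths, item 3 holds with probability $1-o(1)$.

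Now fix a local entity $(A,w)$ with regular $w$, and let $h(B)=g(B,w)$. A cell compatible with $w$ fixes at least $\kappa\ge m-r$ features, of which at most $4r$ are in $W$. Therefore $h$ is nonzero on at most $s^22^{5r}\le2^{6r}$ sets. Consider the following properties of $Q$.
\begin{itemize}
\item[(a)] If $B\subseteq A\cup Q$, and either $h(B)\ne0$ or $B=\ones(\ell)$ for a leaf $\ell$, then $|B|\le2r$.
\item[(b)] Every leaf $\ell$ with $|\free(\ell)|\ge19r\theta$ has $|\free(\ell)\cap Q|>2r$.
\end{itemize}
Property (a) fails with probability at most $(2^{6r}+s)\theta^{-r}\le2^{-r}$. By Chernoff's bound, (b) fails with probability at most $s\exp(-19r/8)\le2^{-r}$.

Assume that both hold. Choose an inclusion-maximal $A^*$ with $A\subseteq A^*\subseteq A\cup Q$ and $h(A^*)\ne0$. Then $|A^*|\le2r$ and
\[
\sum_{A^*\subseteq B\subseteq A\cup Q}(-1)^{|B|}h(B)\ne0.
\]
Since $g$ is a signed sum of indicator functions of leaves, some leaf $\ell$ contributes a nonzero amount to this sum. This leaf contains one of the entities $(B,w)$ in the sum. It also tests every feature of $Q\setminus A^*$, as otherwise its terms would cancel in pairs. By (b) we get $|\free(\ell)|<19r\theta$, and by (a) we get $|\ones(\ell)|\le2r$. The first node on the path to $\ell$ with $20r\theta$ free features is thus an anchor, and $(A,w)$ is good.

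The measure in item 1 therefore has expectation at most $(s+2)2^{-r}$. To finish, apply Markov's inequality with factor $10$ to this measure, to $|\V_1|$ and to $|\V_2|$.
\end{proof}

\paragraph{Finding the ones} From now on $Q$ is the set given by Lemma~\ref{lem:cover}.

\begin{definition}[Scheme]
Let $D\in[\theta,\theta^{3/2}]$ be a power of two. A \emph{scheme of cost $D$} consists of a \emph{selector} and of a \emph{finder} $F_j$ for each $j\in Y$. Each is a deterministic procedure that makes $\Ot(D)$ adaptive queries to an entity. The selector outputs a set $J(e)\subseteq Y$ of size $\Ot(\theta^3/D)$. The scheme \emph{solves} $e$ if, for some $j\in A(e)\cap J(e)$, the finder $F_j$ run on $e$ queries all of $A(e)$.
\end{definition}

\begin{lemma}\label{lem:search}
There are $O(\log^2s)$ schemes such that every good entity with $A\ne\emptyset$ is solved by one of them.
\end{lemma}

\begin{proof}
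A procedure that is about to exceed its stated bounds stops with empty output. Thus it suffices to check the bounds on the entities that the procedure is meant to solve.

For $B\subseteq Y$, the routine $\walk(B)$ follows the paths of $(B,w)$ in both trees. It queries only features of $W$, and at most $4r$ of them if $w$ is regular. Define
\[
N(i)=|\{v'\text{ anchor}:i\in\ones(v')\}|+\theta\,|\{v'\in\V_1:i\in\ones(v')\}|,
\]
so that $\sum_iN(i)=\Ot(\theta^3)$. Let $e=(A,w)$ be good, and let $v$ be an anchor that witnesses this. Then $A\subseteq V(v)$, $\ones(v)\subseteq A\cup Q$, and
\begin{equation}\label{eq:walk}
\walk(B)\text{ meets }v\text{ whenever }\ones(v)\subseteq B\subseteq A\cup\ones(v).
\end{equation}
In particular, $\ones(v)\subseteq A$ if $v\notin\V_1$.

The \emph{basic finder} for $j$ goes through the anchors $v'$ with $j\in\ones(v')$. It queries $\ones(v')$ for all of them and $V(v')$ for those in $\V_1$. It then runs $\walk$ on the set of ones it has found, and queries $V(v')$ for the at most two anchors met. This takes $\Ot(N(j)+\theta)$ queries. If $j\in A\cap\ones(v)$, it queries all of $A$: directly when $v\in\V_1$, and by \eqref{eq:walk} otherwise.

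Suppose that some $j\in A\cap\ones(v)$ has $\theta<N(j)\le\theta^{3/2}$. For a suitable $D$, the entity is then solved by the basic finders together with the constant selector $\{i:D/2<N(i)\le D\}$.

Otherwise every element of $A\cap\ones(v)$ is \emph{light} ($N\le\theta$) or \emph{heavy} ($N>\theta^{3/2}$). Let $H_D=\{i:N(i)\ge\theta^3/D\}$, a set of size $\Ot(D)$. Take the least power of two $D\in[\theta,\theta^{3/2}]$ for which $H_D$ contains all the heavy elements of $A\cap\ones(v)$. Query $H_D$ and let $B=A\cap H_D$. We claim that a procedure depending only on $D$ can compute, with $\Ot(D)$ queries, a set $J'$ of $\Ot(\theta^3/D)$ features and a list $\mathcal L$ of $\Ot(\theta^2/D)$ anchors such that
\begin{equation}\label{eq:list}
\text{if $A\cap\ones(v)$ has light elements then $J'$ contains one of them, and otherwise }v\in\mathcal L.
\end{equation}

\emph{Case $D>\theta$.} Consider the at most $r$ features $i\in B$ with $N(i)<2\theta^3/D$. By the minimality of $D$, one of them is in $\ones(v)$. For each such $i$ and each anchor $v'$ with $i\in\ones(v')$, add $\ones(v')$ to $J'$, and add $v'$ to $\mathcal L$ if $v'\in\V_1$. Also add the anchors met by $\walk(B)$ to $\mathcal L$. Then $\ones(v)\subseteq J'$. If there is no light element, then either $v\in\V_1$ or $\ones(v)\subseteq B$, and in both cases $v\in\mathcal L$.

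\emph{Case $D=\theta$.} Let $J'$ consist of the exits of the two paths of $\walk(B)$ and of the sets $\ones(v')$ with $v'\in\V_1$. Let $\mathcal L$ consist of $\V_2$, the anchors met by $\walk(B)$, and the anchors met by $\walk(B+i)$ for each of those exits $i$ that lies in $Q$. The size and query bounds follow from Lemma~\ref{lem:cover}. If $\ones(v)\setminus B$ is nonempty, its first element along the path to $v$ is one of those exits. Suppose that there is a light element. Then either $v\in\V_1$ and $\ones(v)\subseteq J'$, or this first element is in $A$ and is light. Suppose that there is none. Then $\ones(v)\setminus B\subseteq Q$, and $v$ is listed by $\walk(B)$, by some $\walk(B+i)$ or by $\V_2$, according to whether this set has zero, one or more elements. This proves \eqref{eq:list}.

In the first alternative of \eqref{eq:list}, we select the light elements of $J'$ and use the basic finders. This is a scheme of cost $D$ that solves $e$.

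In the second alternative, let the \emph{multiplicity} of $i$ be the number of anchors $v'\in\mathcal L$ with $i\in V(v')$. The multiplicities sum to $\Ot(\theta^3/D)$, and they are positive on $A$. Let $j\in A$ have the least multiplicity, and let $k$ be the power of two such that this multiplicity lies in $[k,2k)$. The selector outputs the set $J$ of features of multiplicity at least $k$. Then $A\subseteq J$ and $|J|=\Ot(\theta^3/(Dk))$. The finder $F_j$ first recomputes $\mathcal L$. If $k\le\sqrt\theta$, it queries the fewer than $2k$ listed sets $V(v')$ that contain $j$. Otherwise it queries all of $J$, which has size $\Ot(\theta^{3/2})$. Either way it queries all of $A$. This is a scheme of cost $D'=\max\{D,\min\{k\theta,\theta^{3/2}\}\}$, since $D'\le Dk$.

Each scheme we used is determined by $D$ or by $(D,k)$, so there are $O(\log^2s)$ of them.
\end{proof}

\paragraph{Local tests} We now drop the assumption on $m$.

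\begin{definition}[Block]
Let $D\in[\theta,\theta^{3/2}]$ be a power of two. A \emph{block of cost $D$} for $\alpha$ is a function
\[
\varphi(z)=C_0(z)+\sum_{j\in R}(z_j-\bar z)\,C_j(z),\qquad R\subseteq Y,\quad\bar z=|A(z)|/m,
\]
with the following properties.
\begin{enumerate}
\item Each $C_j$ with $j\in R$ is bounded by $\Ot(1)$ and is computed with $\Ot(D)$ queries, none of them in $R$.
\item A procedure with $\Ot(D)$ queries outputs a set of size $\Ot(\theta^3/D)$ that contains every $j\in R$ with $C_j(z)\ne0$.
\item $C_0$ is an average of functions bounded by $\Ot(1)$, each computed with $\Ot(\theta^{3/2})$ queries.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:test}
There is $\eta=1/(\log s)^{O(1)}$ such that every large cell $\alpha$ has a function $\psi_\alpha$, a sum of $\Ot(1)$ blocks for $\alpha$, with
\[
\E_\mu\big[\chi_\alpha\cdot(g\psi_\alpha-\eta+\nu/\theta)\big]\ge-s^{-10}.
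\]
\end{lemma}

\begin{proof}
If $m\le\theta^{3/2}$, let us call every local entity with regular $w$ good. For any $m$, the measure estimates above and Lemma~\ref{lem:local} with $\delta=0$ give $\E_\mu[\chi_\alpha\mathbf 1_{\text{not good}}]=O(s^{-18})$. Blocks are bounded by $\Ot(s)$, so it suffices to make the total contribution of the good entities nonnegative.

If $m\le\theta^{3/2}$, let $\psi_\alpha$ query $Y$ and then evaluate $g$, returning $0$ if this needs more than $4r$ further queries. This is a block with $R=\emptyset$ that equals $g$ on good entities. Assume from now on that $m>\theta^{3/2}$.

\emph{Weights.} A wrong guess may find only part of $A$ and predict the wrong sign. We will use weights that make such errors small. For $B\subseteq Y$, let $\cnt(B)\le\theta^8$ be the number of large cells near $\alpha$ that fix no feature of $B$ to $0$. If $\cnt(B)\ge1$, put $\lev(B)=\lfloor\log_\theta\cnt(B)\rfloor\in\{0,\dots,8\}$. This value does not increase when $B$ grows, and it is defined on all subsets of $A(e)$ when $e$ is good. A feature $i\in Y\setminus B$ is \emph{popular} for $B$ if $\cnt(B+i)>\cnt(B)/\theta$. At most $r\theta$ features are popular for $B$.

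Let $\sigma=O(\log^2s)$ be a bound, independent of $\alpha$, on the number of schemes in Lemma~\ref{lem:search}. Put $\Lambda=10r(\sigma+2)$ and $\eta=\Lambda^{-80}/4$. Let $\Gamma$ be a power of $\log s$, to be fixed below. A scheme of cost $D$ is \emph{dense} if $Dm\le\Gamma\theta^3$, and \emph{sparse} otherwise. If there are dense schemes, let $D_*$ be their largest cost. Every sparse scheme costs more than $D_*$.

\emph{Probes.} There is one \emph{type} for each sparse scheme, and one dense type if dense schemes exist. We define a \emph{probe} for each type $\tau$ and each \emph{pivot} $j\in Y$. There is also one \emph{plain} probe without a pivot, for which adding or removing $j$ has no effect. A probe never reads its pivot, but it can simulate procedures on $e-j$ and $e+j$. It keeps the set $B\subseteq Y$ of ones that it has read, and returns $0$ as soon as $|B|>r$. It works as follows.
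\begin{enumerate}
\item A sparse probe runs its selector on $e-j$. It returns $0$ if $j$ is not selected, and otherwise runs its finder $F_j$ on $e+j$. The plain probe runs all the selectors, and then the finders $F_i$ of all schemes for each one $i\in Y$ read by a selector. A dense probe skips this step.
\item The probe repeats the following round until a round leaves $B$ unchanged. It runs the finders $F_i$ of all dense schemes, for all $i\in B+j$, on both $e-j$ and $e+j$. It also queries all features other than $j$ that are popular for $B$ or for $B+j$.
\item If $\cnt(B+j)=0$, or if $\walk(B+j)$ needs more than $4r$ queries, it returns $0$. Otherwise it returns $\Lambda^{-k}g(B+j,w)$, where
\[
k=\lev(B+j)+9\,\lev(B^\circ),
\]
with $B^\circ=B$ for a dense probe and $B^\circ=B+j$ for the others.
\end{enumerate}
Step 2 has at most $r+1$ rounds. Sparse, dense and plain probes therefore make $\Ot(D)$, $\Ot(D_*)$ and $\Ot(\theta^{3/2})$ queries, respectively. Denote the outputs by $c_{\tau,j}$ and $c_0$, and the final sets by $B_{\tau,j}$. Define
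\begin{equation}\label{eq:ideal}
\Phi(e)=c_0(e)+\sum_\tau\sum_{j\in Y}c_{\tau,j}(e)\Big(e_j-\frac{|A(e)|-|B_{\tau,j}(e)|-1}{m}\Big).
\end{equation}
We will show that $g\Phi\ge2\eta-\nu/\theta$ at every good entity $e=(A,w)$.

\emph{One probe is correct.} Suppose that, for some $j^*\in A$, the finder $F_{j^*}$ of a dense scheme queries all of $A$ when run on $e$. Then the dense probe with pivot $j^*$ ends with $B+j^*=A$, and we put $A^\circ=A-j^*$.

If there is no such $j^*$, put $A^\circ=A$. If $A=\emptyset$, the plain probe ends with $B=A$. Otherwise a sparse scheme solves $e$ using some $j\in A$. If its selector reads $j$ on $e$, the plain probe ends with $B=A$. If it does not, the selector behaves in the same way on $e-j$, and the probe of that type with pivot $j$ ends with $B+j=A$.

In all cases, a probe that is plain or has its pivot in $A$ returns $a\,g(e)$, where
\[
a=\Lambda^{-k^*},\qquad k^*=\lev(A)+9\,\lev(A^\circ)\le80.
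\]

\emph{Wrong probes are small.} Take any probe with nonzero output, let $S=(B+j)\cap A$, and suppose that $S\ne A$. Then $S\subseteq A^\circ$, because if $j^*\in S$ the last round of step 2 would have found all of $A$. Also, no $i\in A\setminus S$ is popular for $S$, so $\lev(S+i)\le\lev(S)-1$ for every such $i$. This has two consequences.
\begin{itemize}
\item[(i)] If the probe is plain or $j\in A$, then $S=B+j$, and $k^*\le\lev(S)-1+9\,\lev(S)\le k-1$.
\item[(ii)] If the probe is dense, $j\notin A$ and $|A\setminus B|\ge2$, then $A^\circ$ contains $B$ and an element of $A\setminus B$. Hence $k^*\le8+9(\lev(B)-1)\le k-1$.
\end{itemize}
In both situations the output has absolute value at most $a/\Lambda$. A probe with $B+j=A$ never returns the sign opposite to $g(e)$. So (i) gives
\[
g(e)\Big(c_0(e)+\sum_\tau\sum_{j\in A}c_{\tau,j}(e)\Big)\ge a-\big(1+r(\sigma+1)\big)\frac a\Lambda.
\]

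It remains to bound the terms of \eqref{eq:ideal} with denominator $m$. Each has absolute value at most $|c_{\tau,j}(e)|\,r/m$, so the pivots in $A$ contribute $\Ot(1/m)$ in total. For a sparse type, a pivot outside $A$ contributes only if it is in $J(e)$, which has size $\Ot(\theta^3/D)=\Ot(m/\Gamma)$. These pivots contribute $\Ot(1/\Gamma)$, with a hidden factor independent of $\Gamma$. We fix $\Gamma$ so that this is at most $\eta/2$. For the dense type and $j\notin A$ there are three cases.
\begin{itemize}
\item If $|A\setminus B|=1$, the term is zero.
\item The terms with $|A\setminus B|\ge2$ contribute at most $ra/\Lambda$, by (ii).
\item If $B=A$, a nonzero term requires $g(e+j)\ne0$. The cell of $e$ fixes all but at most $r$ features of $Y$, so these terms contribute at most $(\nu(e)+r)/m$.
\end{itemize}
Since $1+r(\sigma+2)\le\Lambda/4$ and $a\ge4\eta$, we obtain
\[
g(e)\Phi(e)\ge\tfrac34a-\eta/2-\Ot(1/m)-\nu(e)/m\ge2\eta-\nu(e)/\theta.
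\]

\emph{Decoupling.} Let $R$ contain each feature of $Y$ independently with probability $p=\eta/(4r^2(\sigma+1))$, and define
\[
\Phi_R(e)=c_0(e)+\frac1p\sum_\tau\sum_{j\in R}c_{\tau,j}(e-R)\Big(e_j-\frac{|A(e)|-|B_{\tau,j}(e-R)|-1}{m}\Big).
\]
Let $e$ be good. Given $j\in R$, we have $e-R=e-j$ with probability at least $1-rp$, and then the summand equals the one in \eqref{eq:ideal}. Both summands always have absolute value at most $e_j+r/m$. Hence $|\E_R\Phi_R(e)-\Phi(e)|\le4r^2p(\sigma+1)=\eta$. By averaging, there is an $R$ such that for $\psi_\alpha=\Phi_R$ the good entities contribute a nonnegative amount.

Finally, $c_0$ is a block with an empty sum, and each type $\tau$ gives a block with $C_j(z)=c_{\tau,j}(z-R)/p$. For a sparse type, property 2 is witnessed by the selector run on $z-R$. For the dense type, which has cost $D_*$, it holds because $m\le\Gamma\theta^3/D_*$.
\end{proof}

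\begin{lemma}[Blocks under noise]\label{lem:block}
Let $\varphi$ be a block of cost $D$, and let $e$ satisfy $|A(e)|\le r+1$. Obtain $z$ from $e$ by flipping each feature independently with probability $\delta\le r/D$. With probability at least $1-s^{-20}$, both $|\varphi(z)|$ and $|(D+L)\varphi(z)|$ are $\Ot(\theta^{3/2})$.
\end{lemma}

\begin{proof}
The term $C_0$ satisfies both bounds everywhere. Put $f_j(z)=z_j-\bar z$. Then $Lf_j=f_j$ and
\[
L(f_jC_j)(z)=f_j(z)\,(1+L)C_j(z)-\frac12\sum_i\big(f_j(z)-f_j(z^i)\big)\big(C_j(z)-C_j(z^i)\big).
\]
The last sum has $\Ot(D)$ nonzero terms. They all have $i\notin R$, so each is $\Ot(1/m)$. Consequently
\[
(D+L)\varphi(z)=\sum_{j\in R}(z_j-\bar z)v_j+\Ot(\theta^{3/2}),\qquad\text{where }v_j=(D+1+L)C_j(z).
\]

The vector $v$ depends only on the features outside $R$, and $|v|_\infty=\Ot(D)$. Its Euclidean norm satisfies $|v|_2=\Ot(D\sqrt{\theta^3/D})$. Indeed, the vector $(C_j)_{j\in R}$ has norm $\Ot(\sqrt{\theta^3/D})$ at every entity. This accounts for the multiple of the identity and for the $\Ot(D)$ flips of features read by the procedure in property 2. The other flips leave the output of that procedure unchanged, and together they contribute $\Ot(D)$ to each coordinate in that output and nothing elsewhere.

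Now write
\[
\sum_{j\in R}(z_j-\bar z)v_j=\sum_{j\in R}(z_j-\delta)v_j-(\bar z-\delta)\sum_{j\in R}v_j.
\]
All but at most $r+1$ of the variables $z_j$ with $j\in Y$ have mean $\delta$. Conditioning on the features outside $R$, Bernstein's inequality bounds the first sum by $\Ot(\sqrt\delta\,|v|_2+|v|_\infty)$, except with probability $s^{-21}$. With the same failure probability it gives $|\bar z-\delta|=\Ot(\sqrt{\delta/m}+1/m)$. As $|\sum_jv_j|\le\min\{\sqrt m\,|v|_2,\ m|v|_\infty\}$, the second term obeys the same bound as the first. This bound is $\Ot(\theta^{3/2}+D)=\Ot(\theta^{3/2})$. The same argument with $v_j=C_j(z)$ bounds $\varphi(z)$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Trees with a polynomial gap}

\begin{theorem}\label{thm:lower}
For every $q\ge2$ and every sufficiently large $s$ there is a Boolean decision tree of size at most $s$, with a useful feature $x$ with $q$ values and all other features binary, such that
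\[
U/G=\Omega\big(q\,s^{3/8}/\log s\big).
\]
For $q=2$, all features have the same usefulness score $U$, and every feature other than $x$ has mean absolute SHAP-score at least $U/4$.
\end{theorem}

\begin{proof}
For even $m\ge4$, let $h(y,y')=h_{m^2}(y)\,h_m(y')$, where $y$ and $y'$ are disjoint groups of features. To compute $h$, attach a tree for $\pm h_m$ to each of the $m^2$ nonzero leaves of the tree for $h_{m^2}$. The total size is $O(m^4)$.

The operator $P_t$ acts separately on the two groups. With $a=2m^{-3/2}$, Lemma~\ref{lem:onehot} gives
\[
\frac{\|Kh\|_1}{\|h\|_1}\le\int_0^\infty\exp(-t)\min\{1,a/t\}\,dt\le a\big(2+\ln(1/a)\big)=O(m^{-3/2}\log m).
\]
The first statement follows from Lemma~\ref{lem:realize} with $m=\Theta(s^{1/4})$.

Let $q=2$ and let $M$ be the resulting model. No two accepted entities are adjacent, so every feature has usefulness $U=2\Pr[M=1]$. A feature $i\ne x$ equals $1$ in at most a fraction $1/m$ of the accepted entities. Hence $\E[M_{i=0}-M_{i=1}]\ge(1-2/m)U\ge U/2$. Since $K$ preserves expectations, Lemma~\ref{lem:shap} applied to $i$ gives $G(M,i)\ge U/4$.
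\end{proof}

The two groups need different sizes. With equal sizes the same calculation gives only the exponent $1/3$.

\subsection{Features whose usefulness is not too small}

The usefulness score in Theorem~\ref{thm:lower} is exponentially small in a power of $s$. The next result shows that, for fixed $q$, this is true of every example with a polynomial gap.

\begin{theorem}\label{thm:log}
Let $T$ be a Boolean decision tree of size at most $s$ over arbitrary categorical features, and let $x$ be a useful feature with $q$ values. Then
\[
2\le U/G\le4q\big(3+2\ln(2qs^2/U)\big).
\]
Conversely, if $s$ is sufficiently large, $2\le q\le s$ and $2^{-s^{1/4}}\le u\le1$, then some such tree has $U\ge u$ and $U/G=\Omega(q\log(qs/u))$.
\end{theorem}

\begin{proof}
The first inequality is in Lemma~\ref{lem:shap}. For the second, let $\varepsilon=U/(2qs^2)$, fix $b,c\in\mathcal D_x$, and let $g=T_{x=b}-T_{x=c}$. This function has a tree with at most $s^2$ leaves. Let $\psi$ equal $g$ on the leaves of probability at least $\varepsilon$, and $0$ on the others. Then $\langle g,\psi\rangle\ge\|g\|_1-U/(2q)$.

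Given an entity $e$, let $v$ be the last node on its path that is reached with probability at least $\varepsilon$. The entities that reach $v$ form a product set, whose factors have probabilities $p_i$ with $\sum_i(1-p_i)\le\ln(1/\varepsilon)$. If $i$ is not the feature tested at $v$, resampling $i$ can change $\psi(e)$ only by leaving this set. Thus $|L\psi(e)|\le2+2\ln(1/\varepsilon)$, and
\[
\|g\|_1-\frac U{2q}\le\langle Kg,(I+L)\psi\rangle\le\big(3+2\ln(1/\varepsilon)\big)\|Kg\|_1.
\]
Averaging over $b,c$ and applying Lemma~\ref{lem:shap} gives the upper bound.

For the converse, suppose first that $u\ge1/s$. Let $h$ be the $\pm1$-valued parity of $d=\lfloor\log s\rfloor-3$ bits. Then $Kh=h/(d+1)$, and Lemma~\ref{lem:realize} gives $U=1$ and $U/G\ge q(d+1)/2$.

If $u<1/s$, let $h$ be the product of three copies of $h_m$ on disjoint groups. It has a tree of size $O(m^4)$, it satisfies $\|h\|_1\ge2^{-3m}$, and by Lemma~\ref{lem:onehot}
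\[
\frac{\|Kh\|_1}{\|h\|_1}\le\int_0^\infty\min\{1,(2/(mt))^{3/2}\}\,dt=\frac6m.
\]
Take $m=2\lfloor c\log(1/u)\rfloor$ for a small constant $c>0$, and apply Lemma~\ref{lem:realize}.
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:upper}
Let $T$ be a Boolean decision tree of size at most $s$, let $x$ be a feature with $q$ values, and suppose that all other features are binary. Then $U\le q\cdot\Ot(s^{3/8})\cdot G$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shap}, it suffices to prove $\|g\|_1\le\Ot(\theta^{3/2})\|Kg\|_1$ in the setting of Section~\ref{sec:two}.

Sum the inequality of Lemma~\ref{lem:test} over the large cells. By Lemma~\ref{lem:neighbors},
\[
\E_\mu\Big[g\sum_\alpha\chi_\alpha\psi_\alpha\Big]\ge\eta-\frac{4\log s}{\theta}-s^{-8}\ge\frac\eta2.
\]
Let $\psi_{\alpha,D}$ be the sum of the blocks of cost $D$ in $\psi_\alpha$. There are at most $\log s$ possible costs. So, for some $D$, the function $\Psi=\sum_\alpha\chi_\alpha\psi_{\alpha,D}$ satisfies
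\begin{equation}\label{eq:signal}
\langle g,\Psi\rangle\ge\frac{\eta}{2\log s}\|g\|_1.
\end{equation}

Let $f=(D+L)^{-1}g$, so that $\langle g,\Psi\rangle=\langle f,(D+L)\Psi\rangle$. The identity $f=Kg-(D-1)(D+L)^{-1}Kg$ gives $\|f\|_1\le2\|Kg\|_1$.

Draw $e$ from $\mu$, draw $t$ from the exponential distribution with rate $D$, and obtain $z$ by flipping each feature of $e$ with probability $\delta=(1-\exp(-t))/2$. Then $|f|\le(D+L)^{-1}|g|$ pointwise, and the right-hand side is $\|g\|_1/D$ times the density of $z$ with respect to the uniform distribution.

Except with probability $O(s^{-16})$, all of the following hold:
\begin{itemize}
\item $e$ lies in a large cell $\gamma$, and $\delta\le r/D\le1/4$;
\item the conclusions of Lemma~\ref{lem:local} hold;
\item for every $\alpha$ near $\gamma$ and every feature $i$, both $|(D+L)\psi_{\alpha,D}(z)|$ and $|\psi_{\alpha,D}(z^i)|$ are $\Ot(\theta^{3/2})$.
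\end{itemize}
The last item is a union bound over $\Ot(s^3)$ applications of Lemma~\ref{lem:block}, where we view $z^i$ as a noisy copy of $e^i$. Now expand
\[
(D+L)\Psi(z)=\sum_\alpha\chi_\alpha(z)\,(D+L)\psi_{\alpha,D}(z)+\frac12\sum_i\sum_\alpha\big(\chi_\alpha(z)-\chi_\alpha(z^i)\big)\psi_{\alpha,D}(z^i).
\]
When the three items hold, the cells near $\gamma$ contribute $\Ot(\theta^{3/2})$. The other cells have total weight $O(s^{-20})$ at $z$ and at each $z^i$. Since $|\psi_{\alpha,D}|=\Ot(s)$ everywhere, they contribute $o(1)$. On the exceptional event we use the bound $|(D+L)\Psi|=\Ot(s^2)$, which holds everywhere. Therefore
\[
\langle g,\Psi\rangle\le\Ot(\theta^{3/2})\|Kg\|_1+\Ot(s^{-14})\|g\|_1.
\]
Comparing this with \eqref{eq:signal} completes the proof.
\end{proof}

\begin{corollary}
Over all Boolean decision trees of size at most $s$ with binary features, and all their useful features, the maximum of $U/G$ lies between $\Omega(s^{3/8}/\log s)$ and $s^{3/8}(\log s)^{O(1)}$.
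\end{corollary}

\section{Conclusions}\label{sec:concl}

We studied how far the agreement between usefulness and SHAP observed in \cite{CC} can be guaranteed for Boolean decision trees under the uniform distribution. For a feature with a bounded number of values and usefulness at least inverse polynomial in the size $s$, the worst-case ratio of the scores is $\Theta(\log s)$ (Theorem~\ref{thm:log}). With binary features and no assumption on the usefulness, it is $s^{3/8}$ up to polylogarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The bounds also grow linearly with the number of values of the scored feature, which is relevant when numerical features are divided into bins.

The power of $\log s$ in Theorem~\ref{thm:upper} is large, and we did not try to optimize it. For trees of practical size, Theorem~\ref{thm:log} is the informative bound. We leave open the exact logarithmic factor, and whether the exponent $3/8$ persists when the other features have larger domains.

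\end{document}
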